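# On the Amplification of Informational Attacks in Traffic Networks under Non-Equilibrium Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an *Intelligent Navigation System* (INS) can amplify a flow attack while it recovers by entropic mirror descent (MD). Disturbances are measured on each route relative to its equilibrium load. The *resilience radius* is the largest attack size after which every route is guaranteed to stay within 50% of that load. We prove that the radius is bounded below by a function of the number $n$ of roads alone, for all demands and all monotone state-dependent latencies, under a standard bound on the learning rate. The worst-case radius is $2^{-2^{\Theta(n)}}$. It improves to $n^{-\Theta(n)}$ for fixed polynomial latencies of bounded degree, and both guarantees extend to noisy feedback. The main tool is a bound on the length of any trajectory of weighted projections that holds uniformly in the weights. A case study exhibits a network in which the recovery turns a doubly exponentially small attack into the near-total abandonment of a route.

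## I. Introduction

Navigation platforms update their route recommendations from reported traffic data, and an attacker who alters those reports can displace the traffic. Pan, Li and Zhu [1] showed that MD repairs such a one-shot attack. With high probability the flow remains in a ball around the equilibrium set, and the Beckmann potential of the averaged flow returns to its minimum.

These guarantees count vehicles over the whole network. Yet a displacement that is negligible on a motorway can double the traffic on a side street. Moreover, MD repairs one route by shifting every route that shares a road with it, so the repair can create errors elsewhere. This suggests the following question.

> *If an attack changes every route flow by at most a fraction $\epsilon$, by what fraction can the recovery change a route flow?*

The usual analysis bounds a Bregman divergence, which weights the squared relative error of a route by its load. It therefore permits an amplification of order $(\text{total demand}/\text{smallest route load})^{1/2}$. This ratio is unbounded even on a fixed network.

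We show that the amplification of small attacks is bounded by a constant depending only on the number $n$ of roads. We also determine how this constant grows. It is doubly exponential in $n$ when the sensitivity of roads to congestion varies from day to day, and it is $n^{\Theta(n)}$ when the congestion curves are fixed and smooth.

**Outline of this paper.** Section II reviews earlier work, and Section III defines the model and the resilience radius. Section IV states the guarantees. Section V presents the network that attains the doubly exponential order. All proofs are in the Appendix.

## II. Related Work

The model and the attack are those of [1], and delay attacks are treated in [2]. Convergence of MD in routing games and near the boundary of the simplex is studied in [3]–[5], and relative entropy serves as a Lyapunov function for routing in [6]. Large learning rates can cause chaos [7]. Two nearby MD trajectories can separate exponentially in the time horizon [8], whereas we compare with an equilibrium and obtain bounds for all times. In multicommodity networks, the equilibrium itself can be exponentially sensitive to the demand [9]. Our attack changes neither the demands nor the equilibrium.

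The closest mathematical results concern projections. Orbits of projections onto finitely many affine subspaces are bounded [10], [11], with recent extensions in [12], [13]. For linear subspaces the orbits have finite length [14]. The constants in these results depend on the angles between the subspaces, which degenerate in our setting as route loads separate. A *single* weighted projection is bounded uniformly in its weights, by a theorem of Dikin, Stewart and Todd [15]–[17]. Lemma 1 obtains this uniformity for arbitrarily long products. We know of no earlier bound of this kind.

Our proofs borrow two further ideas. Invariant convex sets control oblique reflections in [18], and piecewise-affine barriers are used for reaction networks in [19], [20]. Squaring a gain by using one subsystem twice is the idea behind Lipton's lower bound for vector addition systems [21].

## III. Problem Formulation

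### A. Preliminary: Mean Wardrop Equilibrium

The network is a directed graph with $n$ edges, also called roads. Each origin-destination (OD) pair $w$ has a demand $m_w>0$ and a set $\mathcal P_w$ of paths, also called routes. Feasible flows form the set
$$\Delta=\Big\{\mu\ge0:\ \sum_{p\in\mathcal P_w}\mu_p=m_w\ \text{ for all } w\Big\}.$$
The edge flow is $q=\Lambda\mu$, where the column $\Lambda_p\in\{0,1\}^n$ marks the edges of $p$.

In state $\omega\in\Omega$, edge $e$ has latency $l_e(q_e,\omega)$ and path $p$ has latency $\ell_p(\mu,\omega)=\langle\Lambda_p,l(q,\omega)\rangle$. A flow is a *Mean Wardrop Equilibrium* (MWE) if every used path minimizes $\mathbb E_\omega\ell_p$ within its OD pair.

As in [1], the system is at an MWE $\mu^*$ when it is attacked. We write $q^*=\Lambda\mu^*$.

### B. Mirror Descent after an Attack

The attacker replaces the stored flow by $\mu^1=\mu^\dagger\in\Delta$. The INS then runs MD with the negentropy mirror map:
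$$\mu_p^{t+1}=m_w\,\frac{\mu_p^t\,e^{-\eta_t\ell_p(\mu^t,\omega^t)}}{\sum_{p'\in\mathcal P_w}\mu_{p'}^t\,e^{-\eta_t\ell_{p'}(\mu^t,\omega^t)}},\qquad p\in\mathcal P_w.\tag{1}$$

We consider attacks that rescale the flows on the routes in use. Since (1) never activates an unused route, we delete all routes and edges that carry no flow under $\mu^*$.

**Assumption 1.** Each $l_e(\cdot,\omega)$ is nondecreasing and $L_e(\omega)$-Lipschitz on $[q_e^*/2,\,3q_e^*/2]$. There is $L>0$ such that $\sum_eq_e^*L_e(\omega)\le L$ for all $\omega$, and $0<\eta_t\le1/L$ for all $t$.

*Remark.* The $L_0$-Lipschitz latencies of [1] satisfy this with $L=L_0\|q^*\|_1$. Some bound on the learning rate is needed even on two parallel roads [7].

The environment can move the flow without any attack. To measure this effect, let $\zeta^t=l(q^*,\omega^t)-\mathbb E_\omega l(q^*,\omega)$ and define
$$b^1=0,\qquad b^{t+1}=(1-\eta_tL)b^t+\eta_t\zeta^t,\qquad \nu=\sup_t\|b^t\|_1+L\sum_t\eta_t\|b^t\|_1.\tag{2}$$

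An instance is *quiet* if $l(q^*,\omega)$ does not depend on $\omega$. The state then affects only how steeply latencies respond to extra traffic. In a quiet instance $\nu=0$, and every deviation from $\mu^*$ is caused by the attack.

### C. Resilience Radius

**Definition 1 (Relative Deviation).** For $\mu\in\Delta$, let $\varrho(\mu)=\max_p|\mu_p/\mu_p^*-1|$. The size of the attack is $\epsilon^\dagger=\varrho(\mu^\dagger)$.

This also controls every road, because $|q_e/q_e^*-1|\le\varrho(\mu)$.

**Definition 2 (Resilience Radius).** The radius $r_n$ is the supremum of all $\epsilon$ with the following property. In every quiet instance with at most $n$ edges that satisfies Assumption 1, every attack with $\epsilon^\dagger\le\epsilon$ and every sequence of states give $\sup_t\varrho(\mu^t)\le1/2$.

In the terminology of [1], this asks for a Non-Equilibrium Solution with zero failure probability. Its measurement function selects the worst iterate, and its target set is $\{\varrho\le1/2\}$. It is not evident from the definition that $r_n>0$.

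## IV. Resilience Analysis

### A. Resilience with General Latencies

Index by $j=(p,p')$ the pairs of distinct routes belonging to the same OD pair $w$, listing each pair once. Define a matrix $B$, a diagonal matrix $W$ and a vector $y(\mu)$ by
$$B_j=\Lambda_p-\Lambda_{p'},\qquad W_j=\frac{\mu_p^*\mu_{p'}^*}{m_w},\qquad y_j(\mu)=\frac{\mu_p}{\mu_p^*}-\frac{\mu_{p'}}{\mu_{p'}^*}.$$
Expanding the sums over pairs gives
$$\Lambda\mu-q^*=BWy(\mu),\qquad (BWB^\top)_{ee}\le q_e^*.\tag{3}$$

To first order, and without noise, (1) becomes
$$y^{t+1}=y^t-B^\top D_tBWy^t,\tag{4}$$
where the diagonal matrix $D_t$ holds the latency slopes multiplied by $\eta_t$. Each step of (4) is an average of $W$-orthogonal projections. Our first lemma bounds their total effect.

**Lemma 1.** Let $B$ be any matrix with $n$ rows and entries in $\{0,\pm1\}$. Let $W$ be positive diagonal and put $H=BWB^\top$. Let the $D_t$ be nonnegative diagonal with $\operatorname{tr}(D_tH)\le1$. Then every solution of (4) satisfies
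$$\sum_t\|D_tBWy^t\|_1\le\kappa\,\|y^1\|_\infty,\tag{5}$$
where

- a) $\kappa=\kappa_n=2^{O(4^n)}$ depends only on $n$;
- b) $\kappa=n^29^nn!$ suffices if $D_t=\eta_tD$ for a fixed $D$.

The errors made in linearizing (1) are small multiples of the terms summed in (5), so they can be absorbed. Write
$$u^t=\eta_t\big(l(q^t,\omega^t)-l(q^*,\omega^t)\big)$$
for the excess latency in round $t$, weighted by the learning rate.

**Lemma 2.** Fix a trajectory of (1) under Assumption 1, and constants $\kappa\ge1$ and $c\ge2$. Suppose there are nonnegative diagonal matrices $D_t$ such that

1. $\sum_e(D_t)_{ee}\,q_e^*\le\eta_tL$;
2. inequality (5) holds for every tail $(D_t)_{t\ge s}$ and every initial vector;
3. $\|u^t-D_t(q^t-q^*)\|_1\le c\,\varrho(\mu^t)\|u^t\|_1$ whenever $\varrho(\mu^t)\le1/c$.

If $\epsilon:=\epsilon^\dagger+\nu\le1/(500c\kappa^2)$, then $\sup_t\varrho(\mu^t)\le27\kappa\epsilon$ and $\sum_t\|u^t\|_1\le13\kappa\epsilon$.

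The two lemmas give the main guarantee.

**Theorem 1.** There is a constant $C_n=2^{O(4^n)}$, depending only on $n$, with the following property. Under Assumption 1, along every sequence of states for which $\epsilon^\dagger+\nu\le1/(2C_n)$,
$$\sup_t\varrho(\mu^t)\le C_n(\epsilon^\dagger+\nu),\qquad \sum_t\|u^t\|_1\le C_n(\epsilon^\dagger+\nu).\tag{6}$$
In particular, $r_n\ge1/(2C_n)$.

The first bound protects every route, however lightly loaded. The second bounds the weighted excess latency on all roads over the entire recovery. Neither requires a lower bound on the latency slopes. For independent states, the noise term can be estimated as follows.

**Proposition 1 (Resilience under Noise).** Let Assumption 1 hold, and let the states be i.i.d. with $\mathbb E\|\zeta^t\|_2^2\le\sigma^2$. Suppose that $\eta_{t+1}^{-1}\le\eta_t^{-1}+L$, and put
$$\bar\nu=3\sigma\sqrt n\,\Big[\Big(\sum_t\eta_t^2\Big)^{1/2}+\sqrt L\sum_t\eta_t^{3/2}\Big].$$
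If $\epsilon^\dagger+\bar\nu/\sqrt\delta\le1/(2C_n)$, then with probability at least $1-\delta$, (6) holds with $\bar\nu/\sqrt\delta$ in place of $\nu$.

For example, continue the schedule of [1] after an attack at a large time $t_0$, so that $\eta_t=\eta\,(t_0+t)^{-1-\beta}$. For $\beta\in(-\frac13,0)$ we get $\bar\nu=O(t_0^{-(1+3\beta)/2})$.

### B. Resilience with Fixed Congestion Curves

Suppose now that the noise is additive, $l_e(q,\omega)=l_e(q)+\omega_e$. Suppose also that for some $c_0\ge1$ and all $|h|\le1/2$,
$$\big|l_e((1+h)q_e^*)-l_e(q_e^*)-h\,q_e^*l_e'(q_e^*)\big|\le c_0h^2\,q_e^*l_e'(q_e^*).\tag{7}$$
By the binomial theorem, polynomials of degree at most $d$ with nonnegative coefficients satisfy (7) with $c_0=2^d$. This includes the additively perturbed Bureau of Public Roads latencies of [1] with an integer exponent.

**Theorem 2.**

- a) For these latencies, Theorem 1 and Proposition 1 hold with $C_n=500c_0(n^29^nn!)^2$.
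- b) There are instances with at most $n$ edges, one OD pair and deterministic affine latencies, satisfying Assumption 1, in which an attack of size $n^{-\Omega(n)}$ leads MD to remove more than half the load of a road.

Hence the radius restricted to fixed polynomials with nonnegative coefficients and bounded degree is $n^{-\Theta(n)}$.

## V. Case Study

This section gives an analytical example showing that the double exponential in Theorem 1 is necessary.

Every OD pair $U$ in the example has an *upper* and a *lower* route, and $\mu^*$ splits its demand evenly. We call such a pair a *tank*, with *level* and *pressure*
$$h_U=\tfrac12\log\frac{\mu_{\rm upper}}{\mu_{\rm lower}},\qquad \pi_U=\mu_{\rm upper}-\mu_{\rm lower}=m_U\tanh h_U.$$

A *pipe* $U\to V$ is a road shared by the upper route of $U$ and the lower route of $V$. Its excess load is $(\pi_U-\pi_V)/2$. If $\pi_U>\pi_V$ and only this road is sensitive to congestion, MD lowers $h_U$ and raises $h_V$ by the same amount, whatever the two demands are.

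From tanks we build a *gear*, which lowers one level by $a$ while raising another by $\Gamma a$. With three more tanks, the same gear can be used twice in succession. This changes the ratio from $\Gamma$ to $\Gamma^2/8$ at the cost of 16 roads.

**Theorem 3.** Let $k\ge0$, and let $\eta_t\in(0,1]$ satisfy $\sum_t\eta_t=\infty$. There is a quiet instance with $16k+659$ edges and finitely many states, satisfying Assumption 1 with $L=1$, such that:

1. all latencies are affine and strictly increasing;
2. every OD pair has exactly two paths, and the unique MWE splits every demand evenly;
3. for some attack of size less than $2^{-2^k}$ on one OD pair, and some finite sequence of states, MD drives a route of another OD pair below 1% of its equilibrium load.

Together with Theorem 1, this determines the order of the radius.

**Corollary 1.** $r_n=2^{-2^{\Theta(n)}}$.

By Lemma 2, the best constant in Lemma 1(a) is therefore also doubly exponential.

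The example is a worst case. Its demands have very different magnitudes, and its sequence of states is chosen deliberately. For i.i.d. states with full support, we claim only that this sequence has positive probability.

## VI. Conclusions and Future Work

Recovery by MD can disturb a route far more than the attack did. For small attacks, the amplification is nevertheless limited by the number of roads alone. The resilience radius is $2^{-2^{\Theta(n)}}$ in general and $n^{-\Theta(n)}$ for fixed polynomial latencies of bounded degree.

Three questions remain open. Our bounds place $\log(1/r_n)$ between orders $2^{n/16}$ and $4^n$, and we do not know the correct base. We do not know whether a bound linear in $\max_p|\log(\mu_p^\dagger/\mu_p^*)|$ holds for large attacks. We also do not know whether doubly exponential amplification can occur with high probability under i.i.d. states.

## Appendix

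### A. Two Technical Lemmas

The first lemma is classical; see [17].

**Lemma 3 (Basic Solutions).** Let $A$ have $n$ rows and entries in $\{0,\pm1\}$. Let $Z$ be a complex diagonal matrix such that $AZA^\top$ is invertible, and let $|Z|$ be its entrywise absolute value. Then
$$\|(AZA^\top)^{-1}AZy\|_1\le n\cdot n!\;\frac{\det(A|Z|A^\top)}{|\det(AZA^\top)|}\;\|y\|_\infty .$$

*Proof.* Cramer's rule and the Cauchy–Binet formula give
$$(AZA^\top)^{-1}AZy=\sum_I\frac{(\det A_I)^2\det Z_I}{\det(AZA^\top)}\,A_I^{-\top}y_I,$$
where $I$ ranges over the column bases of $A$. The entries of $A_I^{-1}$ have absolute value at most $(n-1)!$. A second use of Cauchy–Binet sums the absolute values of the coefficients. ∎

**Lemma 4 (Invariant Set).** Let $H=BWB^\top$ be as in Lemma 1, with $B$ of rank $n$. Write $H_e$ for its $e$th column, and define
$$P_{e,s}\,x=x+(s-x_e)\,H_e/H_{ee}.$$
There is a convex set $\mathcal K\subseteq[-R_n,R_n]^n$ that contains $0$ and is invariant under every $P_{e,s}$ with $|s|\le1$. Here $R_n=2^{O(4^n)}$ depends only on $n$.

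*Proof.* We define a rounding that moves each point a bounded distance and sends all its small coordinates exactly to zero. The set $\mathcal K$ will consist of the points that round to the origin.

*Step 1: coordinates.* Merge equal columns of $B$ by adding their weights, so that at most $3^n$ remain. Scan the columns in order of nonincreasing weight, and keep each one that is independent of those already kept. Let $A$ be the invertible matrix of kept columns, ordered so that their weights satisfy $d_1\le\dots\le d_n$.

Write $B_j=Ac_j$. Cramer's rule gives $\|c_j\|_\infty\le n!$. By the greedy choice, the $i$th entry of $c_j$ vanishes unless $W_j\le d_i$. Hence $H=ASA^\top$, where $S=\sum_jW_jc_jc_j^\top$ satisfies
$$S\succeq\operatorname{diag}(d),\qquad |S_{ik}|\le\alpha\min(d_i,d_k),\qquad \alpha:=3^n(n!)^2.$$

Factor $S=G\operatorname{diag}(\gamma)G^\top$ with $G$ unit lower triangular. The pivots satisfy $d_i\le\gamma_i\le\alpha d_i$, and for $k\ge i$,
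$$\gamma_iG_{ki}=S_{ki}-S_{k,<i}\,S_{<i,<i}^{-1}\,S_{<i,i}.$$
Since $S_{<i,<i}^{-1}\preceq\operatorname{diag}(1/d_j)_{j<i}$, Cauchy–Schwarz bounds the last term in absolute value by $\alpha^2\sum_{j<i}d_j$. It follows that
$$|G_{ki}|\le n\alpha^2,\qquad \sum_{k\ge i}\frac1{\gamma_k}\le\frac n{d_i}\le\frac{n\alpha}{\gamma_i}.\tag{8}$$

Let $\|z\|_*^2=z^\top H^{-1}z$. For $x,\xi\in\mathbb R^n$, put $\varepsilon=G^{-1}(A^{-1}x-\xi)$, so that
$$\|x-A\xi\|_*^2=\sum_i\varepsilon_i^2/\gamma_i.$$
The quantity $\varepsilon_i+\xi_i$ depends only on $x$ and $\xi_1,\dots,\xi_{i-1}$. Thus any initial segment of $\xi$ can be completed so that all later entries of $\varepsilon$ vanish.

*Step 2: the rounding.* Set $M_n=1$ and $M_{i-1}=2M_i^2$. An *$i$-form* is a vector $f\in\mathbb Z^n$ supported on $\{1,\dots,i\}$ with $\|f\|_\infty\le M_i$.

Let $J\subseteq[n]$. The pair $(\xi,J)$ is *admissible* if for each $i\in J$ there is an $i$-form $f$ with $f_i\ne0$ and $\langle f,\xi\rangle=0$. Define
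$$Q=n^4\alpha^3,\qquad K=4QM_1,\qquad \tau(J)=K^{\sum_{j\in J}2^{n-j}},\qquad \mathcal R(J)=\sum_{i\in J}\frac{\tau(J_{\le i})^2}{\gamma_i},$$
where $J_{\le i}=J\cap\{1,\dots,i\}$, and similarly for $J_{<i}$.

A *rounding* of $x$ is an admissible pair that minimizes $\|x-A\xi\|_*^2-\mathcal R(J)$. One exists, because for each $J$ the admissible $\xi$ form a finite union of subspaces.

Fix a rounding $(\xi,J)$ of $x$ and write $\tau=\tau(J)\ge1$. By (8),
$$\mathcal R(J)-\mathcal R(J_{<i})\le n\alpha\tau^2/\gamma_i.\tag{9}$$

*Step 3: the rounding error is bounded.* Keep $\xi_1,\dots,\xi_{i-1}$, complete $\xi$ so that $\varepsilon_i,\dots,\varepsilon_n$ vanish, and replace $J$ by $J_{<i}$. The new pair is admissible. Minimality and (9) show that the original pair has $|\varepsilon_i|\le\sqrt{n\alpha}\,\tau$. Since $x-A\xi=AG\varepsilon$, (8) gives
$$\|x-A\xi\|_\infty\le Q\tau.\tag{10}$$

*Step 4: if $|x_e|\le1$, then $(A\xi)_e=0$.* Suppose not. By (10), row $e$ of $A$ is an $n$-form $f$ with $0<|\langle f,\xi\rangle|\le2Q\tau$. Take the least $i$ for which some $i$-form $f$ satisfies
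$$0<|\langle f,\xi\rangle|\le2QM_i\tau.$$
Then $i\ge1$, and $f_i\neq0$ by minimality.

If $i\in J$, let $f'$ be the $i$-form supplied by admissibility. Then $f_i'f-f_if'$ is an $(i-1)$-form. Its value at $\xi$ is $f_i'\langle f,\xi\rangle$, which is nonzero and at most $2QM_{i-1}\tau$ in absolute value. This contradicts the choice of $i$.

If $i\notin J$, keep $\xi_1,\dots,\xi_{i-1}$ and subtract $\langle f,\xi\rangle/f_i$ from $\xi_i$. Complete the vector so that $\varepsilon_{i+1},\dots,\varepsilon_n$ vanish. Together with $J'=J_{<i}\cup\{i\}$, this gives an admissible pair whose $i$th error is at most $3QM_1\tau$ in absolute value.

Because $2^{n-i}=1+\sum_{j>i}2^{n-j}$, we have $\tau(J')\ge K\tau$. By (9), the objective changes by at most
$$(9Q^2M_1^2+n\alpha-K^2)\,\tau^2/\gamma_i<0,$$
which is again a contradiction.

*Step 5: the set.* Let $\mathcal K$ consist of those $x$ for which $(0,[n])$ is a rounding. Equivalently,
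$$2\langle A\xi,H^{-1}x\rangle\le\|A\xi\|_*^2+\mathcal R([n])-\mathcal R(J)\quad\text{for all admissible }(\xi,J).\tag{11}$$
Thus $\mathcal K$ is convex. It contains $0$ because $\mathcal R(J)\le\mathcal R([n])$. By (10) it lies in the cube of radius $R_n=QK^{2^n}$. Since $M_1=2^{2^{n-1}-1}$, we have $R_n=2^{O(4^n)}$.

Finally, let $x\in\mathcal K$ and $x'=P_{e,s}x$ with $|s|\le1$. Let $(\xi,J)$ be a rounding of $x'$. As $x_e'=s$, Step 4 gives $(A\xi)_e=0$. The vector $H^{-1}(x'-x)$ is supported on coordinate $e$, so the inequality (11) for this pair carries over from $x$ to $x'$. Hence $(0,[n])$ does at least as well as the minimizer at $x'$, and $x'\in\mathcal K$. ∎

### B. Resilience Analysis

*Proof of Lemma 1.* It suffices to bound the sum up to a finite horizon $T$, which is continuous in the data.

We may assume that $B$ has rank $n$. To arrange this, append the unit vectors as columns, with zero entries in $y^1$ and weights tending to zero. In case b) we may likewise assume $D\succ0$. In both perturbations, multiplying $D_1,\dots,D_T$ by a common factor tending to one restores the trace condition.

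Put $\theta^t=H^{-1}BWy^t$. Then $\theta^{t+1}=(I-D_tH)\theta^t$, and the terms of (5) are $\|D_tH\theta^t\|_1$. Lemma 3 gives $\|\theta^1\|_1\le n\cdot n!\,\|y^1\|_\infty$.

a) Let $s^t$ be the sign vector of $D_tH\theta^t$. Define, backwards in time,
$$x^{T+1}=0,\qquad x^t=x^{t+1}+HD_t(s^t-x^{t+1}).$$
The point $x^t$ is a convex combination of $x^{t+1}$ and the points $P_{e,s_e^t}x^{t+1}$, the latter with coefficients $(D_t)_{ee}H_{ee}$. Lemma 4 therefore gives $x^1\in\mathcal K$. Also,
$$\langle x^t,\theta^t\rangle=\langle x^{t+1},\theta^{t+1}\rangle+\|D_tH\theta^t\|_1.$$
The sum telescopes to $\langle x^1,\theta^1\rangle\le R_n\|\theta^1\|_1$. We may take $\kappa_n=n\cdot n!\,R_n$.

b) The eigenvalues $\lambda_i$ of $DH$ are positive and satisfy $\eta_t\lambda_i\le1$. Let $O$ be the union of the discs $|z-\lambda_i|<\lambda_i/4$, and let $g_t(z)=\eta_tz\prod_{s<t}(1-\eta_sz)$. Cauchy's formula gives
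$$D_tH\theta^t=g_t(DH)\theta^1=\frac1{2\pi\mathrm i}\oint_{\partial O}g_t(z)\,(zD^{-1}-H)^{-1}BWy^1\,\frac{dz}z.$$

On the closed $i$th disc, $|1-\eta_sz|\le1-\frac34\eta_s\lambda_i$ and $|z|\le\frac54\lambda_i$. Telescoping gives $\sum_t|g_t(z)|\le5/3$. Moreover, $\oint_{\partial O}|dz|/|z|\le2\pi n/3$.

Apply Lemma 3 to the matrix $[B,\ I]$, the weights $(W,-zD^{-1})$ and the vector $(y^1,0)$. For $z\in\partial O$ its determinant ratio is
$$\prod_i\frac{\lambda_i+|z|}{|\lambda_i-z|}\le\prod_i\Big(1+\frac{2\lambda_i}{|\lambda_i-z|}\Big)\le9^n.$$
Multiplying these estimates proves b). ∎

*Proof of Lemma 2.* For $\theta\in\mathbb R^n$, let $\mu*\theta\in\Delta$ be the flow proportional to $\mu_pe^{-\langle\Lambda_p,\theta\rangle}$ within each OD pair. Note that $(\mu*\theta)*\theta'=\mu*(\theta+\theta')$.

The ratios $\rho_p=(\mu*\theta)_p/\mu_p$ satisfy $|\log\rho_p|\le\|\theta\|_1$. For $j=(p,p')$ they also satisfy $\log\rho_p-\log\rho_{p'}=-\langle B_j,\theta\rangle$. With $x_p=\mu_p/\mu_p^*$, the change in $x_p$ is
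$$x_p(\rho_p-1)=\log\rho_p+(\rho_p-1-\log\rho_p)+(x_p-1)(\rho_p-1).$$
Consequently, if $\varrho(\mu)\le1/2$ and $\|\theta\|_1\le1/2$, then
$$|(\mu*\theta)_p-\mu_p|\le2\|\theta\|_1\,\mu_p^*,\tag{12}$$
$$\|y(\mu*\theta)-y(\mu)+B^\top\theta\|_\infty\le\big(2\|\theta\|_1+4\varrho(\mu)\big)\|\theta\|_1.\tag{13}$$

The used routes of an OD pair have equal mean latency at $\mu^*$. Hence (1) reads $\mu^{t+1}=\mu^t*(u^t+\eta_t\zeta^t)$. Put $\hat\mu^t=\mu^t*(-b^t)$ and $v^t=u^t+\eta_tLb^t$. By (2),
$$\hat\mu^1=\mu^\dagger,\qquad \hat\mu^{t+1}=\hat\mu^t*v^t.$$

We prove by induction that $V_T:=\sum_{t<T}\|v^t\|_1\le12\kappa\epsilon$. This is trivial for $T=1$. If it holds for $T$, then (12) gives, for all $t\le T$,
$$\varrho(\hat\mu^t)\le25\kappa\epsilon,\qquad \varrho(\mu^t)\le27\kappa\epsilon\le1/c.\tag{14}$$

Let $\hat y^t=y(\hat\mu^t)$ and $f^t=v^t-D_tBW\hat y^t$. By (3),
$$f^t=\big[u^t-D_t(q^t-q^*)\big]+D_t\Lambda(\mu^t-\hat\mu^t)+\eta_tLb^t.$$
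Hypothesis 3 bounds the $\ell_1$ norm of the first term by $27c\kappa\epsilon\|u^t\|_1$. Hypothesis 1 and (12) bound that of the second by $2\eta_tL\|b^t\|_1$. Therefore
$$\sum_{t\le T}\|f^t\|_1\le3\nu+27c\kappa\epsilon\,(V_{T+1}+\nu).$$

For $t<T$, (13) gives
$$\hat y^{t+1}=(I-B^\top D_tBW)\hat y^t-B^\top f^t+z^t,\qquad \|z^t\|_\infty\le124\kappa\epsilon\|v^t\|_1.$$
By linearity, $\hat y^t$ is a sum of solutions of (4). One starts from $\hat y^1$, and one starts from each $z^s-B^\top f^s$ at time $s+1$. Apply hypothesis 2 to each of them, using $\|\hat y^1\|_\infty\le2\epsilon^\dagger$ and $\|B^\top f\|_\infty\le\|f\|_1$:
$$\begin{aligned}V_{T+1}&\le2\kappa\epsilon^\dagger+2\kappa\sum_{t\le T}\|f^t\|_1+124\kappa^2\epsilon V_{T+1}\\&\le6\kappa\epsilon+116c\kappa^2\epsilon\,(V_{T+1}+\nu)\\&\le6\kappa\epsilon+\tfrac14(V_{T+1}+\epsilon).\end{aligned}$$
Thus $V_{T+1}\le12\kappa\epsilon$. It follows that (14) holds for all $t$, and that $\sum_t\|u^t\|_1\le12\kappa\epsilon+\nu\le13\kappa\epsilon$. ∎

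*Proof of Theorem 1.* Set $(D_t)_{ee}=u_e^t/(q_e^t-q_e^*)$ when $\varrho(\mu^t)\le1/2$ and $q_e^t\ne q_e^*$, and set it to zero otherwise. Assumption 1 gives $0\le(D_t)_{ee}\le\eta_tL_e(\omega^t)$. Hence hypotheses 1 and 3 of Lemma 2 hold with $c=2$.

By (3), $\operatorname{tr}(D_tH)\le1$, so Lemma 1(a) gives hypothesis 2. Take $C_n=500\kappa_n^2$. ∎

*Proof of Proposition 1.* Let $\lambda_t=\eta_tL\le1$. Independence gives
$$\mathbb E\|b^{t+1}\|_2^2\le(1-\lambda_t)^2\,\mathbb E\|b^t\|_2^2+\lambda_t^2\sigma^2/L^2.$$
Since $2\lambda_t(1-\lambda_t)^2+\lambda_t^2\le2\lambda_t/(1+\lambda_t)\le2\lambda_{t+1}$, induction yields $\mathbb E\|b^t\|_2^2\le2\sigma^2\eta_t/L$.

Summing the recursion in (2) shows that
$$\nu\le\sqrt n\,\Big(\sup_t\Big\|\sum_{s<t}\eta_s\zeta^s\Big\|_2+2L\sum_t\eta_t\|b^t\|_2\Big).$$
The inequalities of Doob and Minkowski now give $\mathbb E\nu^2\le\bar\nu^2$. Apply Markov's inequality and Theorem 1. ∎

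*Proof of Theorem 2.* a) Take $D_t=\eta_t\operatorname{diag}(l_e'(q_e^*))$. If $\varrho(\mu^t)\le1/(2c_0)$, then (7) gives
$$u_e^t=(1+\chi)(D_t)_{ee}(q_e^t-q_e^*)\quad\text{with}\quad|\chi|\le c_0\varrho(\mu^t)\le1/2.$$
Hypothesis 3 of Lemma 2 therefore holds with $c=2c_0$. Assumption 1 gives hypothesis 1, and Lemma 1(b) gives hypothesis 2.

b) Alon and Vũ [22] construct invertible matrices $F\in\{0,1\}^{k\times k}$ having an entry with $|(F^{-1})_{ij}|=k^{(1/2+o(1))k}$. Connect $k+1$ stages in series, each consisting of an upper and a lower road. Then $n=2k+2$, and a route is a vector in $\{0,1\}^{k+1}$ that marks its upper roads.

The demand is one. Let $\mu^*$ put mass $(1-\delta)/(k+1)$ on $p_0=0$ and on each $p_r=(F_r,0)$, where $F_r$ is row $r$ of $F$. It puts the remaining mass $\delta$ on $p_*=(\mathbf e_i,1)$. Take $l_e(q_e)=1+q_e-q_e^*$ and $\eta_t=\eta=1/(k+1)$. Then $\mu^*$ is an equilibrium and Assumption 1 holds.

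The attack multiplies the flow on $p_j$ by $e^a$, with $a=1/(F^{-1})_{ij}$, and renormalizes. Its size is at most $2|a|=n^{-\Omega(n)}$. Let $\theta^t\in\mathbb R^{k+1}$ accumulate the differences $\eta(l_{\rm upper}-l_{\rm lower})$ at each stage. For a normalizer $Z_t$,
$$\mu_p^t/\mu_p^*=Z_t^{-1}\exp\big(a\mathbf 1_{\{p=p_j\}}-\langle p,\theta^t\rangle\big).\tag{15}$$

First let $\delta=0$, so that $\theta_{k+1}^t=0$. With $g=q^t-q^*$, Hoeffding's lemma gives
$$\mathrm{KL}(\mu^*\|\mu^{t+1})-\mathrm{KL}(\mu^*\|\mu^t)\le-\eta\|g\|_2^2+\tfrac18\eta^2\|g\|_1^2\le-\tfrac34\eta\|g\|_2^2.$$
Thus $q^t\to q^*$. The routes $p_0,\dots,p_k$ are affinely independent, so $\mu^t\to\mu^*$. By (15), $Z_t\to1$ and $F\theta_{1:k}^t\to a\mathbf e_j$. Hence $\theta_i^t\to1$.

The right side of (15) at $p_*$ therefore tends to $1/e$, and it is below $1/2$ at some finite time. At that time it is continuous in $\delta$, so the same holds for small $\delta>0$. The last upper road is used only by $p_*$, and so it has lost more than half its load. ∎

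### C. Analysis of the Case Study

*Proof of Theorem 3.*

*Step 1: moves.* Besides pipes we use two other kinds of road.

- The *drain* of $U$ lies only on its upper route. Its excess load is $\pi_U/2$.
- A *splitter* $U\to V_1,\dots,V_r$ lies on the upper route of $U$ and the lower routes of the $V_j$. Its excess load is $(\pi_U-\sum_j\pi_{V_j})/2$.

A *move* of size $a$ through a pipe, drain or splitter lowers $h_U$ by $a$ and raises the level of each receiving tank by $a$. It is *downhill* if the excess load of that road is positive throughout, including at the end.

Step 5 fixes base latencies $l_e^*\ge1$ under which all routes tie. In state $(e,\gamma)$, with $0\le\gamma\le1/2$, road $e$ has latency $l_e^*+\gamma(q_e-q_e^*)/q_e^*$ and all other roads have their base latency. One round of (1) is then exactly a move of size $\eta_t\gamma(q_e-q_e^*)/(2q_e^*)$ through $e$.

Along a downhill move the excess load is bounded away from zero. Since $\sum_t\eta_t=\infty$, the move can be executed exactly in finitely many rounds, by adjusting $\gamma$ in the last one. It remains to find a suitable finite sequence of downhill moves.

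*Step 2: gears.* A *gear* with constants $\Gamma\ge16$ and $c,a_0\in(0,1]$ is a system of tanks with a designated inlet tank and outlet tank. When outside tanks are attached by pipes $U\to\text{inlet}$ and $\text{outlet}\to V$, it must have the following property. For each $a\in(0,a_0]$ and any nonnegative internal levels, some finite sequence of moves, called a *stroke*,

- lowers $h_U$ monotonically by $a$ and raises $h_V$ monotonically by $\Gamma a$;
- ends with nonnegative internal levels;
- is downhill provided $\pi_U\ge a$ and $\pi_V\le ca$ throughout.

Repeated strokes can *pump* an amount $b$, that is, lower $h_U$ by $b$ and raise $h_V$ by $\Gamma b$. This can be done downhill whenever some $F$ satisfies
$$0<F\le\min(b,a_0),\qquad\text{and}\qquad \pi_U\ge F,\quad\pi_V\le cF/2\quad\text{at the end}.\tag{16}$$
Indeed, use $\lceil b/F\rceil$ equal strokes, whose size then lies in $[F/2,F]$.

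In both constructions below, the inlet $X$ has demand $1/4$ and the outlet is $Z$. A stroke first drains the newly introduced tanks to levels in $[0,a]$. It then moves $a$ through $U\to X$, which is downhill because $\pi_X\le a/2$. At this point $h_X\ge a$. We use $h/2\le\tanh h\le h$ on $[0,1]$.

*Step 3: a gear with $\Gamma=16$.* Take tanks $X,Y_1,\dots,Y_{128},Z$, a splitter $X\to Y_1,\dots,Y_{128}$, and pipes $Y_j\to Z$. Set $m_{Y_j}=2^{-13}$, $m_Z=c=2^{-22}$ and $a_0=1/33$. The stroke continues as follows.

1. Move $a/2$ through the splitter. Here $\pi_X\ge a/16>a/32\ge\sum_j\pi_{Y_j}$.
2. Move $a/4$ through each $Y_j\to Z$. Here $h_Z\le33a$, so $\pi_{Y_j}\ge2^{-16}a>\pi_Z$.
3. Move $16a$ through $Z\to V$. Here $h_Z\ge16a$, so $\pi_Z\ge8ca>\pi_V$.

*Step 4: squaring.* Given a gear with constants $(\Gamma,c,a_0)$, add new tanks $X,Y,Z$ and the four pipes
$$X\to\text{old inlet},\quad\text{old outlet}\to Y,\quad Y\to\text{old inlet},\quad\text{old outlet}\to Z.$$
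Set $m_Y=c/(32\Gamma)$ and $m_Z=c^2/(512\Gamma^2)$. For $a\le a_0':=\min(a_0,\Gamma^{-2})$, the stroke continues as follows.

1. Use the old gear to pump $a/2$ from $X$ to $Y$. Here $h_X\ge a/2$ and $h_Y\le\Gamma a$, so (16) holds with $F=a/16$. Afterwards $h_Y\ge\Gamma a/2$.
2. Use it again to pump $\Gamma a/4$ from $Y$ to $Z$. Here $h_Y\ge\Gamma a/4$ and $h_Z\le\Gamma^2a$, so (16) holds with $F=ca/256$. Afterwards $h_Z\ge\Gamma^2a/4$.
3. Move $\Gamma^2a/8$ through $Z\to V$. Here $\pi_Z\ge2^{-13}c^2a$.

This is a gear with constants $(\Gamma^2/8,\ 2^{-14}c^2,\ a_0')$. After $k$ such steps the ratio is $\Gamma_k=8\cdot2^{2^k}$.

Attach tanks $U$ and $V$ to the final gear, whose other constants we again call $c$ and $a_0$. Set
$$b=3/\Gamma_k,\qquad m_U=a_0,\qquad F=a_0\tanh b,\qquad m_V=cF/2.$$
The attack sets $h_U=2b$ and leaves all other levels at zero. Its size is $\tanh 2b<2^{-2^k}$. Condition (16) holds, so pumping $b$ brings $h_V$ to $3$. The lower route of $V$ then carries a fraction $1-\tanh3<0.005$ of its equilibrium load.

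*Step 5: the road network.* Partition the pipes and the splitter into the following groups:

- the splitter alone;
- the 128 pipes of the first gear;
- for each of the $k+1$ inlets, the pipes entering it;
- for each of the $k+1$ outlets, the pipes leaving it.

Lay out each group as a directed path, called a *corridor*, on its own vertices. By inspection, each route must traverse either a whole corridor, a single corridor edge, or no corridor edge. The two routes of a tank never use the same corridor.

Give each tank its own origin and destination. Give each route a private on-ramp to the start of its stretch of corridor and a private off-ramp from the end of it. If the stretch is empty, the ramps meet at a private vertex. The upper on-ramp serves as the drain.

Origins have no incoming edges and destinations have no outgoing edges, so no path can pass from one corridor to another. Each OD pair thus has exactly its two intended paths. There are $132+3k$ tanks with four ramps each, and $131+4k$ corridor edges. Hence $n=16k+659$.

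Set $l_e^*=1$ on corridor edges and on-ramps. Choose the off-ramp latencies so that every route has base latency $130$.

Finally, keep only the finitely many states used above, under any law with full support. Add $\delta(q_e-q_e^*)/q_e^*$ to every latency in every state, with $0<\delta\le1/(2n)$. The instance remains quiet and satisfies Assumption 1 with $L=1$. By continuity over finitely many rounds, the final fraction stays below $0.01$ for small $\delta$.

All latencies are now strictly increasing, so the equilibrium edge flow is unique. The on-ramp flows determine the route flows, so the MWE is unique as well. ∎
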